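\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\F}{\mathcal{F}}

\title{Optimal Geometric Rate of Learning a Strongly Variationally Stable Equilibrium from One-Point Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $N$ players with $d$-dimensional actions, each observing only her own cost once per round, can learn a strongly variationally stable Nash equilibrium at the rate $\exp(-\Omega(t/(Nd\kappa)))$, where $\kappa$ is the condition number of the game. The rates known for this model were polynomial in $t$. We also prove that the exponent is optimal up to an absolute constant, even among centralized randomized methods, when $\kappa$ lies between an absolute constant and $\sqrt{Nd}/\ln(Nd)$.
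\end{abstract}

\section{Introduction}

In payoff-based learning, a player repeatedly chooses an action and is told the resulting cost. She sees neither a gradient nor the actions of her opponents. To find a descent direction she has to perturb her action. Her opponents do the same, and their perturbations enter her cost too. We ask how fast the joint action can approach a Nash equilibrium under these conditions.

For strongly monotone games, Bravo, Leslie and Mertikopoulos \cite{BLM} bounded the mean squared distance to the equilibrium by $O(t^{-1/3})$. The exponent was raised to $1/2$ in \cite{DFR,TK22,Ba}. Huang and Hu \cite{HH} subtracted consecutive cost values and obtained $O(t^{-1+\epsilon})$, for every $\epsilon>0$, in strongly pseudo-monotone games. Tatarenko and Kamgarpour \cite{TK} treated the larger class of games with a strongly variationally stable (SVS) equilibrium, a notion from \cite{MZ}. Their main theorem gives $O(Nd/t^{1/2})$ with one cost evaluation per step and $O(N^2d^2/t)$ with two, for a twice differentiable pseudo-gradient. They suggest that these rates are optimal in $t$, and they ask for a lower bound in terms of the dimension.

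Geometric rates are known with more information or more coordination. With exact pseudo-gradients, $O(\kappa\ln(1/\varepsilon))$ steps give accuracy $\varepsilon$ under strong variational stability \cite{KLL}. Centralized coordinate and zeroth-order methods also converge geometrically \cite{Sadiev,BGBL}. In these methods a single decision maker varies some coordinates while holding the others fixed. Players who randomize independently have no such control.

Lower bounds for smooth problems with exact function values are recent. In dimension $n$, Dorn et al.\ \cite{Dorn} prove the bound $\Omega(n\min\{n,\sqrt\kappa\})$ for strongly convex minimization and for strongly convex--concave saddle-point problems. Separately, they prove $\Omega(n\ln(1/\varepsilon))$ for a fixed condition number, and they leave the joint dependence on $\kappa$ and $\varepsilon$ open. Wu et al.\ \cite{Wu} treat deterministic methods for strongly convex minimization. None of these bounds is linear in $\kappa$.

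We determine the rate in the model of \cite{TK}, in which costs are observed exactly.
\begin{itemize}
\item We give a one-point algorithm whose played actions are feasible and satisfy
$\E\|a(t)-a^*\|^2\le C\exp(-t/(456Nd\kappa))$ (Theorem~\ref{th:upper}). The pseudo-gradient only has to be Lipschitz. All players follow the same rule, with no labels, messages or shared randomness.
\item We prove a lower bound with the same exponent, up to an absolute constant, when $\kappa$ exceeds an absolute constant and is at most $\sqrt{Nd}/\ln(Nd)$ (Theorem~\ref{th:lower}). It applies to every randomized method, even one that controls all players, and the required dimension does not grow with $t$. In this range, reaching a small error $\varepsilon$ takes $\Theta(Nd\kappa\ln(1/\varepsilon))$ rounds. This answers the question of \cite{TK} in that range.
\end{itemize}

Section~\ref{sec:setup} describes the class of games. Section~\ref{sec:alg} presents the algorithm and analyzes its gradient estimator. Section~\ref{sec:rate} states, discusses and proves both bounds. Section~\ref{sec:concl} lists what remains open.

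\medskip\noindent\textbf{Notations.}
We write $[N]=\{1,\dots,N\}$. Norms are Euclidean, $\Proj_\Omega$ is the projection onto a closed convex set $\Omega$, and $e_1,\dots,e_d$ is the standard basis of $\R^d$. For real $u$ and $c>0$, we set $u_+=\max\{u,0\}$ and $[u]_0^c=\min\{u_+,c\}$.

\section{Game Setup and Information Model}\label{sec:setup}

Player $i\in[N]$ has an action set $A^i\subset\R^d$ and a cost $J^i(a)=J^i(a^i,a^{-i})$, where $a\in A=A^1\times\dots\times A^N$. A joint action $a^*\in A$ is a \emph{Nash equilibrium} if each $a^{*i}$ minimizes $J^i(\cdot,a^{*,-i})$ over $A^i$. The \emph{pseudo-gradient} is $M(a)=(\nabla_{a^i}J^i(a))_{i\in[N]}$, with coordinates $M^{i,l}$, $l\in[d]$.

\begin{assumption}\label{as:convex}
Each $A^i$ is compact and convex, and contains a ball with center $p^i$ and radius $r^i>0$. Each $J^i$ is continuously differentiable near $A$ and convex in $a^i$.
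\end{assumption}

\begin{assumption}\label{as:svs}
The game has a Nash equilibrium $a^*$ that is $\nu$-SVS for some $\nu>0$, that is,
$\langle M(a),a-a^*\rangle\ge\nu\|a-a^*\|^2$ for all $a\in A$.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $M$ is $L$-Lipschitz on $A$ for some $L\ge\nu$.
\end{assumption}

We put
\[
\kappa=L/\nu,\qquad D=\operatorname{diam}A,\qquad r=\min_i r^i,\qquad G=\max_i\max_{a\in A}\|\nabla J^i(a)\|.
\]
In round $t=1,2,\dots$, the players simultaneously choose $a(t)\in A$, and player $i$ observes the single number $J^i(a(t))$.

\begin{rem}
Every game in \cite[Theorem 1]{TK} is covered. A twice differentiable $M$ is Lipschitz on the compact convex set $A$. If $A^i$ has empty interior, player $i$ works in orthonormal coordinates on its affine hull, which preserves Assumptions~\ref{as:svs} and~\ref{as:lip}. She then has fewer coordinates to probe, and nothing else changes below.
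\end{rem}

\begin{example}
Take $A^i=[-1,2]$ and $J^i(a)=a^1a^2a^3+(a^i)^2+\varphi^i(a^{-i})$ for $i\in[3]$, with arbitrary $C^1$ functions $\varphi^i$. For $\varphi^i=0$ this is the non-monotone game of \cite[Example 1]{TK}, with $a^*=0$ and $\nu=1/2$, and one can take $L=6$. The terms $\varphi^i$ do not affect $M$, but they can dominate the cost changes that player $i$ observes. Our bound depends on them only through $G$, which does not appear in the exponent.
\end{example}

\section{Payoff-Based Learning Algorithm}\label{sec:alg}

Algorithm~\ref{alg} groups the rounds into epochs $k=0,1,\dots$. Its parameters are
\begin{equation}\label{eq:par}
\gamma=\frac1{12L},\qquad S=9N,\qquad \delta_k=\theta^{2k},\qquad \tau_k=L\theta^k,\qquad\text{where } 0<\theta\le1-\frac1{12\kappa}.
\end{equation}

\begin{algorithm}[t]
\caption{One-point learning with random slots (player $i$)}\label{alg}
\begin{algorithmic}
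\Require $A^i$, $p^i$, $r^i$, the parameters \eqref{eq:par}, a state $\mu_0^i\in A^i$, and $m^i_{-1}=0$.
\For{$k=0,1,\dots$}
\State Compute $y_k^i$ by \eqref{eq:update}. Play the base action $b_k^i$ once and record the cost.
\For{$l=1,\dots,d$}
\State Draw $s^i\in[S]$ and $\zeta^i\in[1,2]$ uniformly and independently.
\State Play $S$ slots of two rounds each: the probes \eqref{eq:probe} in slot $s^i$, and $b_k^i$ in all other slots.
\State Compute $m_k^{i,l}$ by \eqref{eq:Q} and \eqref{eq:est}.
\EndFor
\State Compute $\mu_{k+1}^i$ by \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{1) Algorithm iterates.}
Player $i$ keeps a state $\mu_k^i$ and a leading point $y_k^i$. In epoch $k$ she builds an estimate $m_k^i$ of $M^i(y_k)$. The updates are
\begin{equation}\label{eq:update}
y_k^i=\Proj_{A^i}[\mu_k^i-\gamma m_{k-1}^i],\qquad
\mu_{k+1}^i=\Proj_{A^i}[\mu_k^i-\gamma m_k^i].
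\end{equation}

\paragraph{2) Gradient estimation.}
Let $b_k^i=(1-\delta_k)y_k^i+\delta_kp^i$ and $\sigma_k^i=\delta_kr^i$. In the first round of the epoch everyone plays her base action $b_k^i$, and player $i$ observes $J_0=J^i(b_k)$. Then come $d$ frames, each made of $S$ slots of two rounds. An epoch thus has $18Nd+1\le19Nd$ rounds. In frame $l$, player $i$ leaves her base action only in her random slot $s^i$, where she plays
\begin{equation}\label{eq:probe}
b_k^i+\sigma_k^ie_l\qquad\text{and then}\qquad b_k^i+(\sigma_k^i/\zeta^i)e_l.
\end{equation}
All joint actions of the epoch lie in the convex product set
\[
A_k=(1-\delta_k)y_k+\delta_kA\subset A.
\]
This set contains $y_k$ and has diameter $\delta_kD$.

Let $J_{s,1},J_{s,2}$ be the costs that player $i$ observes in slot $s$ of frame $l$. For every slot, including those in which she does not probe, she computes
\begin{equation}\label{eq:Q}
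Q_{s,1}=\frac{J_{s,1}-J_0}{\sigma_k^i},\qquad
Q_{s,2}=\zeta^i\,\frac{J_{s,2}-J_0}{\sigma_k^i},\qquad
w_s=\Big(1-\frac{|Q_{s,1}-Q_{s,2}|}{\tau_k}\Big)_+.
\end{equation}
Her estimate is
\begin{equation}\label{eq:est}
m_k^{i,l}=m_{k-1}^{i,l}+\omega\,\big(Q_{s^i,2}-m_{k-1}^{i,l}\big),\qquad
\omega=\frac{S\,w_{s^i}}{\sum_{s=1}^Sw_s}.
\end{equation}
At least $8S/9$ slots are chosen by nobody, and each of them has $w_s=1$. Hence
\begin{equation}\label{eq:W}
W:=\sum_{s\ne s^i}w_s\ge\frac{8S}9,\qquad 0\le\omega\le\frac98.
\end{equation}

The weight $w_{s^i}$ tests for interference. If player $i$ is alone in her slot, both quotients approximate the same derivative. If others disturb her cost, the private factor $\zeta^i$ makes agreement of the quotients unlikely. Rejecting disturbed probes creates a bias, because the rejection probability depends on the unknown game. The denominator in \eqref{eq:est} measures the acceptance rate from all the slots and corrects this bias.

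\begin{rem}
The update \eqref{eq:update} is Popov's method \cite{Popov}, which was used with bandit feedback in \cite{HH}. The shift towards $p^i$ is as in \cite{BLM}. Using an old estimate as a control variate is standard in variance reduction \cite{AM,BGBL}. Random slots come from slotted ALOHA \cite{Roberts}, and the normalization is a form of inverse probability weighting \cite{HT}. What we add is a way to detect interference, and to correct for it, from a player's own costs alone.
\end{rem}

\paragraph{3) Properties of the gradient estimator.}
Let $\F_k$ be generated by the draws made before epoch $k$, so that $\mu_k$, $y_k$ and $m_{k-1}$ are $\F_k$-measurable. The letter $C$ denotes quantities that are bounded by a fixed polynomial in $N,d,\kappa,D,1/r$ and $G/L$. It may change from line to line.

\begin{lem}\label{lem:est}
Under Assumptions~\ref{as:convex} and~\ref{as:lip}, we have $\|m_k\|\le CL$ and $m_k=M(y_k)+R_k+B_k$, where
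\[
\E\{R_k|\F_k\}=0,\qquad
\E\{\|R_k\|^2|\F_k\}\le\tfrac18\|M(y_k)-m_{k-1}\|^2,\qquad
\E\{\|B_k\|^2|\F_k\}\le CL^2\theta^k.
\]
\end{lem}

\begin{proof}
Condition on $\F_k$, fix $i$ and $l$, and write $g=M^{i,l}(y_k)$ and $m^-=m_{k-1}^{i,l}$. Put $\bar Q=2GD/r$. Then $|Q_{s,j}|\le\bar Q$ and $|g|\le\bar Q$. By \eqref{eq:W}, the bound $|m^-|\le2\bar Q$ implies $|m_k^{i,l}|\le2|1-\omega|\bar Q+\omega\bar Q\le2\bar Q$. So this bound holds in every epoch, which proves the first claim.

Let $U_{s,j}$ be the value that $Q_{s,j}$ would take if player $i$ stayed at $b_k^i$ throughout the frame, with $\zeta^i$ and the opponents' draws unchanged. The array $(U_{s,j})$ is independent of $s^i$, and $|U_{s,j}|\le\bar Q$. For $s\ne s^i$ we have $Q_{s,j}=U_{s,j}$. For $s=s^i$, the difference $Q_{s,j}-U_{s,j}$ is a difference quotient of $J^i$ in the coordinate $a^{i,l}$, with all other coordinates fixed. By the mean value theorem it equals $M^{i,l}$ at a point of $A_k$. Thus
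\begin{equation}\label{eq:QU}
Q_{s^i,j}=g+U_{s^i,j}+\phi_j,\qquad |\phi_j|\le LD\delta_k,\qquad j=1,2.
\end{equation}

Define $w_s^0$ and $\omega^0$ as $w_s$ and $\omega$, with $U$ in place of $Q$. Averaging over $s^i$ alone gives $\E\omega^0=1$. Since $0\le\omega^0\le9/8$, we get $\E(\omega^0-1)^2\le1/8$. By \eqref{eq:est} and \eqref{eq:QU}, $m_k^{i,l}-g$ is the sum of
\[
R_k^{i,l}=(\omega^0-1)(g-m^-)\qquad\text{and}\qquad
B_k^{i,l}=(\omega-\omega^0)(g-m^-)+\omega\phi_2+\omega U_{s^i,2}.
\]
The claims about $R_k$ follow.

We bound the three terms of $B_k^{i,l}$. By \eqref{eq:QU}, $|w_{s^i}-w_{s^i}^0|\le2LD\delta_k/\tau_k=2D\theta^k$. The function $w\mapsto Sw/(w+W)$ is $\frac98$-Lipschitz on $[0,1]$, and $|g-m^-|\le3\bar Q$. So the first term is at most $7D\bar Q\theta^k$ in absolute value. The second is at most $\frac98LD\theta^{2k}$.

For the third term, fix all draws except $\zeta^i$. Then $U_{s^i,1}$ is fixed, and $U_{s^i,2}=\zeta^iu$ for a fixed $u$ with $|u|\le\bar Q/2$. We may assume $u\ne0$. The event $\omega\ne0$ requires
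$|\zeta^iu-U_{s^i,1}|\le\tau_k+2LD\delta_k$, which has probability at most $2(\tau_k+2LD\delta_k)/|u|$. Therefore
\[
\E(\omega U_{s^i,2})^2\le\Big(\frac98\Big)^2\cdot4u^2\cdot\frac{2(\tau_k+2LD\delta_k)}{|u|}\le6\bar QL(1+2D)\theta^k.
\]
Summing over $i$ and $l$ completes the proof.
\end{proof}

\section{Convergence Rate and Its Optimality}\label{sec:rate}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:convex}--\ref{as:lip} hold, and let every player run Algorithm~\ref{alg}. Then all played actions are feasible, and for every $t\ge1$,
\[
\E\|a(t)-a^*\|^2\le C\exp\Big(-\frac{t}{456\,Nd\kappa}\Big),
\]
where $C$ is bounded by a fixed polynomial in $N,d,\kappa,D,1/r,G/L$. Moreover, almost surely,
$\|a(t)-a^*\|^2=o\big(e^{-t/(500Nd\kappa)}\big)$.
\end{theorem}

If the players know none of $N$, $L$ and $\nu$, the error still decays faster than every power of $t$.

\begin{cor}\label{cor:free}
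Let Assumptions~\ref{as:convex}--\ref{as:lip} hold, and let $c_k=\lceil\ln(k+3)\rceil$. In epoch $k$, use \eqref{eq:par} with $\theta=1/2$ and with $c_k$ in place of both $N$ and $L$, and set $\omega=0$ if its denominator vanishes. Then
$\E\|a(t)-a^*\|^2=O\big(\exp(-\nu t/(456\,d\,c_t^2))\big)$, with a constant that depends on the game.
\end{cor}

The lower bound holds in a more permissive model.

\begin{definition}
A \emph{centralized method} chooses each $a(t)\in\R^{Nd}$ as a Borel function of a random seed and of all past costs $J^i(a(t'))$, $i\in[N]$, $t'<t$. It may depend on $N,d,L,\nu$ and the action sets.
\end{definition}

Any estimate of $a^*$ can be regarded as the next action. A two-point scheme is a centralized method that uses two rounds per step.

\begin{theorem}\label{th:lower}
There are absolute constants $\kappa_0$ and $C_1$ with the following property. Let $N\ge2$, $d\ge1$ and $L\ge\nu>0$ satisfy
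\[
\bar\kappa:=\min\Big\{\kappa,\frac{\sqrt{Nd}}{\ln(Nd)}\Big\}\ge\kappa_0.
\]
For every centralized method and every $t\ge1$, there is a game satisfying Assumptions~\ref{as:convex}--\ref{as:lip} in which
\[
\Pr\Big\{\|a(t)-a^*\|^2\ge\kappa^{-6}\exp\Big(-\frac{C_1t}{Nd\bar\kappa}\Big)\Big\}\ge\frac78.
\]
The game has $A^i=[-1,1]^d$ and $G\le3L\sqrt{Nd}$. Its costs are $C^\infty$ on $\R^{Nd}$ and grow at most quadratically, so it also satisfies all the assumptions of \cite{TK}.
\end{theorem}

\subsection{Discussion of the rates}

\paragraph{1) Algorithm parameters.}
The players need a common round counter and common upper bounds on $N$ and $L$, which then replace $N$ and $L$ in the rate. The choice $\theta=1/2$ is always allowed, so $\nu$ need not be known. With $\theta=1-1/(12\kappa)$, the probing radius $\sigma_k^i$ decays like a bounded power of the error bound.

\paragraph{2) Comparison with rates for games.}
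Theorem~\ref{th:upper} improves both rates of \cite{TK} under weaker assumptions, using one-point feedback and feasible actions only. It also improves the rate of \cite{HH}, since the equilibrium of a strongly pseudo-monotone game is SVS. If the players had distinct labels, they could take turns and feed finite differences into a first-order method such as that of \cite{KLL}, spending about $Nd$ rounds per step. Theorem~\ref{th:upper} achieves the same order without this coordination.

\paragraph{3) Optimality and comparison with optimization.}
Let $N\ge2$ and $\kappa_0\le\kappa\le\sqrt{Nd}/\ln(Nd)$, and consider the games with $A^i=[-1,1]^d$ and $G\le3L\sqrt{Nd}$. Both $C$ and $\kappa^6$ are then at most a fixed power of $Nd$. Hence there is an absolute constant $C_2$ such that, for all $\varepsilon\le(Nd)^{-C_2}$, the smallest $t$ at which some method guarantees $\E\|a(t)-a^*\|^2\le\varepsilon$ on this class is
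\[
\Theta\big(Nd\,\kappa\,\ln(1/\varepsilon)\big).
\]
This is true both for centralized methods and for independent players. Compared with \cite{Dorn}, the lower bound has $\kappa$ in place of $\sqrt\kappa$ and contains all three factors at once. It concerns a larger class, as we do not claim that our hard games are monotone.

The polynomial lower bounds \cite{JNR,Shamir,Duchi} cited in \cite{TK} assume noisy or randomly sampled costs. They do not apply to the exact costs of \cite{TK}. In turn, we make no claim about noisy costs.

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Feasibility holds because $A_k\subset A$. The two projections in \eqref{eq:update} give
\begin{align*}
2\gamma\langle m_k,\mu_{k+1}-a^*\rangle&\le\|\mu_k-a^*\|^2-\|\mu_{k+1}-a^*\|^2-\|\mu_{k+1}-\mu_k\|^2,\\
2\gamma\langle m_{k-1},y_k-\mu_{k+1}\rangle&\le\|\mu_{k+1}-\mu_k\|^2-\|y_k-\mu_{k+1}\|^2-\|y_k-\mu_k\|^2.
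\end{align*}
Add them, and use
$2\gamma\langle m_k-m_{k-1},y_k-\mu_{k+1}\rangle\le2\gamma^2\|m_k-m_{k-1}\|^2+\frac12\|y_k-\mu_{k+1}\|^2$. With the notation
\begin{align*}
X_k&=\E\|\mu_k-a^*\|^2, & \alpha_k&=\E\|y_k-\mu_k\|^2, & \Delta_k&=\E\|M(y_k)-m_{k-1}\|^2,\\
Y_k&=\E\|y_k-a^*\|^2, & \beta_k&=\E\|y_k-\mu_{k+1}\|^2, & \Gamma_k&=\E\|M(y_k)-m_k\|^2,
\end{align*}
the result is
\begin{equation}\label{eq:popov}
X_{k+1}+\tfrac12\beta_k\le X_k-\alpha_k-2\gamma\E\langle m_k,y_k-a^*\rangle+2\gamma^2\E\|m_k-m_{k-1}\|^2.
\end{equation}
Lemma~\ref{lem:est}, Assumption~\ref{as:svs} and Young's inequality yield
\begin{align*}
2\gamma\E\langle m_k,y_k-a^*\rangle&\ge\gamma\nu Y_k-(\gamma/\nu)\E\|B_k\|^2\ge\gamma\nu Y_k-C\theta^k,\\
\E\|m_k-m_{k-1}\|^2&\le2(\Delta_k+\E\|R_k\|^2)+2\E\|B_k\|^2\le\tfrac94\Delta_k+CL^2\theta^k,\\
\Gamma_k&\le2\E\|R_k\|^2+2\E\|B_k\|^2\le\tfrac14\Delta_k+CL^2\theta^k.
\end{align*}
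For $k\ge1$, set $Z_k=\frac12\beta_{k-1}+36\gamma^2\Gamma_{k-1}$ and $V_k=X_k+Z_k$. Then \eqref{eq:popov} implies
\begin{equation}\label{eq:V}
V_{k+1}\le X_k-\alpha_k-\gamma\nu Y_k+\tfrac{27}2\gamma^2\Delta_k+C\theta^k.
\end{equation}
By Assumption~\ref{as:lip},
\[
\Delta_k\le2L^2\E\|y_k-y_{k-1}\|^2+2\Gamma_{k-1}\le4L^2(\alpha_k+\beta_{k-1})+2\Gamma_{k-1}.
\]
Since $54\gamma^2L^2=3/8$, this gives $\frac{27}2\gamma^2\Delta_k\le\frac38\alpha_k+\frac34Z_k$. Since $\gamma\nu\le1/12$, we also have
$\gamma\nu Y_k+\frac18\alpha_k\ge\gamma\nu(Y_k+\alpha_k)\ge\frac12\gamma\nu X_k$. Substituting both bounds in \eqref{eq:V}, we obtain
\begin{equation}\label{eq:rec}
V_{k+1}+\tfrac12\alpha_k\le\rho V_k+C\theta^k,\qquad \rho=1-\frac{\gamma\nu}2=1-\frac1{24\kappa}.
\end{equation}
Now $V_1\le C$ and $\rho-\theta\ge1/(24\kappa)$. Iterating \eqref{eq:rec} gives $V_k\le C\rho^k$, and then $\alpha_k\le C\rho^k$.

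If round $t$ belongs to epoch $k$, then $k\ge t/(19Nd)-1$ and $\|a(t)-y_k\|\le\delta_kD$. Hence
\[
\E\|a(t)-a^*\|^2\le3(\delta_k^2D^2+\alpha_k+X_k)\le C\rho^k\le Ce^{-t/(456Nd\kappa)},
\]
where the case $k=0$ follows from $\alpha_0,X_0\le D^2$. Finally, the series $\sum_te^{t/(500Nd\kappa)}\|a(t)-a^*\|^2$ has finite expectation, so its terms tend to zero almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Choose $k_0\ge1$ with $c_{k_0}\ge\max\{N,L\}$. We always have $0\le\omega\le S$, so the estimates before epoch $k_0$ have a deterministic bound. From epoch $k_0$ on, \eqref{eq:W} holds. The proof of Lemma~\ref{lem:est} then keeps the estimates bounded and gives the same conclusions, with $\E\|B_k\|^2=O(c_k2^{-k})$.

The steps $\gamma_k=1/(12c_k)$ do not increase. If $Z_k$ is defined with $\gamma_{k-1}$, then \eqref{eq:rec} holds for $k\ge k_0$ with the factor $\rho_k=1-\nu/(24c_k)\ge3/4$ and the remainder $O(2^{-k})$. The mean squared error in epoch $k$ is therefore $O(\prod_{k_0\le j<k}\rho_j)=O(e^{-\nu k/(24c_k)})$. A round $t$ of that epoch satisfies $k\le t\le19dc_k(k+1)$, and the claim follows.
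\end{proof}

\subsection{Proof of the lower bound}

We first construct a stable vector field on $\R^n$ that hides about $\lambda\ln\lambda$ directions, where $\lambda$ is of order $\bar\kappa$. The directions must be found one after another, and each takes $\Omega(n)$ scalar measurements. We then nest independent copies of the field, each $\lambda^5$ times smaller than the previous one, and embed the result in a convex game.

Randomly rotated chains are a standard tool for lower bounds \cite{WS,Carmon}. For exact values, shielding the later directions during a block of queries appears in \cite{Wu}, reduction to linear measurements of the current direction in \cite{XY}, and nesting in \cite{Dorn}. The embedding is a variant of the two-team imitation games used in \cite{Bab}. The new ingredient is the field \eqref{eq:Phi}, whose chain has length of order $\lambda\ln\lambda$ while its condition number is $O(\lambda)$.

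Fix $\lambda\ge1000$ and put
\[
q=e^{-1/\lambda},\qquad K=\lfloor\lambda\ln\lambda\rfloor,\qquad \xi=(128\lambda K)^{-1/2},\qquad \beta=\lambda^{-4}.
\]
Then $q^K\ge1/\lambda$ and $1-q^2\ge1/\lambda$. We assume that the dimension $n\ge2$ satisfies
\begin{equation}\label{eq:dim}
n\ge2^{17}\lambda K\ln n.
\end{equation}
Let $v=(v_1,\dots,v_K)$ be an orthonormal family in $\R^n$, and write $x_j=\langle x,v_j\rangle$. The hidden point is $z=\sum_jq^jv_j$, and $\|z\|\le\sqrt\lambda$. Let $P_k$ be the orthogonal projector onto $\{v_1,\dots,v_k\}^\perp$, with $P_0=I$. Define
\begin{align*}
\ell_k(x)&=(\|P_kx\|^2+\beta^2)^{1/2}, & \ell(x)&=\min_{0\le k\le K}2^{k/K}\ell_k(x),\\
\psi_j(x)&=[2-2x_j/q^j]_0^1, & f_j(x)&=\max_{1\le i\le j}\psi_i(x),\qquad f_0=0.
\end{align*}
The function $\ell$ is $2$-Lipschitz, and $\ell_K\le\ell\le2\ell_K$. Omitting the argument $x$ of $\ell$ and $f_j$, we set
\begin{equation}\label{eq:Phi}
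\Phi(x)=x-\underbrace{\sum_{j=1}^K[x_j-\xi\ell]_0^{q^j}\,v_j}_{\Pi(x)}
-\underbrace{\sum_{j=1}^K(f_j-f_{j-1})(q^j-\ell)_+\,v_j}_{\Psi(x)}.
\end{equation}
Let $\bar\Phi$ be the convolution of $\Phi$ with a $C^\infty$, rotation-invariant probability density supported in the ball of radius $\xi\beta/4$.

\begin{prop}\label{prop:field}
The field $\bar\Phi$ is $C^\infty$ and $9$-Lipschitz. If $\|x-z\|\ge\lambda^{-2}$ and $\|z'-z\|\le\beta$, then
\[
\|\bar\Phi(x)\|\le10\|x-z\|,\qquad \langle\bar\Phi(x),x-z'\rangle\ge\frac{\|x-z'\|^2}{64\lambda}.
\]
\end{prop}

\begin{proof}
\emph{Lipschitz bound.} Let $\mathcal B=\{\sum_ju_jv_j:0\le u_j\le q^j\}$. Then $\Pi(x)=\Proj_{\mathcal B}(x-\xi\ell\sum_jv_j)$, so $\Pi$ has Lipschitz constant at most $1+2\xi\sqrt K\le2$.

Write $g_j=f_j-f_{j-1}$, so that $g_j\ge0$ and $\sum_jg_j\le1$. We claim that $x\mapsto(q^jg_j(x))_j$ is $4$-Lipschitz. This map is continuous and piecewise affine. Any segment therefore splits into finitely many intervals, inside each of which the indices $j_1<j_2<\cdots$ with $g_j>0$ are fixed. There $g_{j_1}=\psi_{j_1}$, and $g_{j_s}=\psi_{j_s}-\psi_{j_{s-1}}$ for $s\ge2$. As $q^{j_s}\le q^{j_{s-1}}$, two points of the same interval satisfy
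\[
q^{j_s}|g_{j_s}(x)-g_{j_s}(x')|\le2|x_{j_s}-x'_{j_s}|+2|x_{j_{s-1}}-x'_{j_{s-1}}|,
\]
without the last term if $s=1$. Taking Euclidean norms and adding over the intervals proves the claim. Since $(q^j-\ell)_+\le q^j$, it follows that
\[
\|\Psi(x)-\Psi(x')\|\le4\|x-x'\|+|\ell(x)-\ell(x')|\le6\|x-x'\|.
\]
Thus $\Phi$ and $\bar\Phi$ are $9$-Lipschitz.

\emph{Stability.} Let $\pi=\Proj_{\mathcal B}x$ and $\varrho=\|x-\pi\|$. Then $\varrho\ge\|P_Kx\|$, so $\ell^2\le4\varrho^2+4\beta^2$. Because $z\in\mathcal B$, we have $\langle x-\pi,x-z\rangle\ge\varrho^2$. Also $\|\Pi(x)-\pi\|\le\xi\sqrt K\ell$. Hence
\begin{equation}\label{eq:part1}
\langle x-\Pi(x),x-z\rangle\ge\varrho^2-\xi\sqrt K\,\ell\,\|x-z\|\ge\varrho^2-\frac{\ell^2}{16}-\frac{\|x-z\|^2}{32\lambda}.
\end{equation}
If $g_j>0$, then $f_j=\psi_j>0$, and so $q^j-x_j\ge q^jf_j/2$. Furthermore, $g_jf_j\ge(f_j^2-f_{j-1}^2)/2$ and $q^j(q^j-\ell)_+\ge(q^{2j}-\ell^2)/2$. These inequalities and summation by parts give
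\begin{align}
\langle\Psi(x),z-x\rangle&\ge\frac18\sum_j(q^{2j}-\ell^2)(f_j^2-f_{j-1}^2)\notag\\
&\ge\frac{1-q^2}8\sum_jq^{2j}f_j^2-\frac{\ell^2}8
\ \ge\ \frac{\|z-\pi\|^2}{8\lambda}-\frac{\ell^2}8.\label{eq:part2}
\end{align}
The last step uses $q^jf_j\ge q^j-[x_j]_0^{q^j}=\langle z-\pi,v_j\rangle\ge0$. Add \eqref{eq:part1} and \eqref{eq:part2}. Since $\varrho^2-\frac3{16}\ell^2\ge\frac14\varrho^2-\beta^2$ and $\varrho^2+\|z-\pi\|^2\ge\frac12\|x-z\|^2$, we obtain
\begin{equation}\label{eq:stab}
\langle\Phi(x),x-z\rangle\ge\frac{\|x-z\|^2}{32\lambda}-\beta^2.
\end{equation}

\emph{Smoothing.} We have $\|\bar\Phi-\Phi\|\le9\xi\beta/4\le\beta$ everywhere. At $z$, all $f_j$ vanish and $\ell\le2\beta$, so $\|\Phi(z)\|\le2\xi\sqrt K\beta\le\beta$. Now let $\|x-z\|\ge\lambda^{-2}$, so that $\beta\le\lambda^{-2}\|x-z\|$. Then $\|\bar\Phi(x)\|\le9\|x-z\|+2\beta\le10\|x-z\|$. By \eqref{eq:stab},
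\[
\langle\bar\Phi(x),x-z'\rangle\ge\frac{\|x-z\|^2}{32\lambda}-\beta^2-11\beta\|x-z\|
\ge\Big(\frac1{32\lambda}-\frac{12}{\lambda^2}\Big)\|x-z\|^2.
\]
The result follows from $\lambda\ge1000$ and $\|x-z'\|\le(1+\lambda^{-2})\|x-z\|$.
\end{proof}

Next we describe the points at which the field reveals nothing about later directions. For $k\in[K]$, define $\Phi_k$ by stopping the two sums in \eqref{eq:Phi}, and the minimum that defines $\ell$, at index $k$. All constants, including the factors $2^{j/K}$, are unchanged. Let $\bar\Phi_k$ be its convolution with the same density. This field depends only on $v_1,\dots,v_k$.

\begin{lem}\label{lem:local}
Suppose that
\begin{equation}\label{eq:blind}
|x_k|\le\tfrac14\|P_Kx\|\qquad\text{and}\qquad |x_j|\le\tfrac\xi2\|P_Kx\|\quad\text{for all }j>k.
\end{equation}
Then $\bar\Phi(x)=\bar\Phi_k(x)$ and $\|x-z\|>2\lambda^{-2}$.
\end{lem}

\begin{proof}
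Let $\|x'-x\|\le\xi\beta/4$. Since $\ell_K(x)\ge\beta$, we have $\ell_K(x')\ge\frac34\ell_K(x)$. Therefore $|x'_k|\le\frac12\ell_K(x')$, and $|x'_j|\le\xi\ell_K(x')$ for $j>k$. We evaluate all functions at $x'$ and consider $j>k$.

First, $\ell_{j-1}^2=\ell_j^2+(x'_j)^2\le(1+\xi^2)\ell_j^2\le2^{2/K}\ell_j^2$. So the minimum defining $\ell$ is attained at an index at most $k$. Second, $x'_j\le\xi\ell$, so the $j$th term of $\Pi$ vanishes. Third, the $j$th term of $\Psi$ vanishes. This is clear if $\ell\ge q^k$. If $\ell<q^k$, then $x'_k<q^k/2$, so $f_k=1$ and $f_j=f_{j-1}$. Hence $\Phi(x')=\Phi_k(x')$, and averaging over $x'$ proves the first claim.

Finally, \eqref{eq:blind} gives $q^K-\|x-z\|\le x_K\le\frac14\|P_Kx\|\le\frac14\|x-z\|$. Thus $\|x-z\|\ge4/(5\lambda)>2\lambda^{-2}$.
\end{proof}

A \emph{query} to a field $F$ is a pair $(x,u)\in\R^n\times\R^n$, and its answer is $\langle F(x),u\rangle$. We call $x$ the query point.

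\begin{prop}\label{prop:hard}
Let $v$ be a uniformly random orthonormal family, and let $h=\lfloor n/1000\rfloor$. For any deterministic adaptive strategy that queries $\bar\Phi$, with probability at least $15/16$, its first $hK$ query points all satisfy $\|x-z\|>2\lambda^{-2}$.
\end{prop}

\begin{proof}
Divide the queries into $K$ phases of length $h$. Consider a modified run, in which the queries of phase $k$ are answered with $\bar\Phi_k$. Suppose that in this run, for every $k$, all query points of phase $k$ satisfy \eqref{eq:blind}. By Lemma~\ref{lem:local} and induction on the queries, the true run then coincides with the modified run, and the conclusion holds. So it is enough to study the modified run.

A query point $x$ of phase $k$ is a function of $v_1,\dots,v_k$. Given these vectors, each $v_j$ with $j>k$ is uniform on the unit sphere of the range of $P_k$, which has dimension at least $n/2$. By Lemma~\ref{lem:sphere} in the Appendix and \eqref{eq:dim},
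\begin{equation}\label{eq:future}
\Pr\{|x_j|>\tfrac\xi4\|P_kx\|\}\le e^{-n\xi^2/256}\le n^{-4}.
\end{equation}

To control $x_k$, condition on $v_1,\dots,v_{k-1}$. This fixes the earlier phases. The number $\langle\bar\Phi_k(x),u\rangle$ is unchanged when one orthogonal map is applied to all of $x,u,v_1,\dots,v_k$. It is thus a function of their Gram matrix, and it depends on $v_k$ only through $\langle P_{k-1}x,v_k\rangle$ and $\langle P_{k-1}u,v_k\rangle$.

Apply Gram--Schmidt to the $2h$ vectors $P_{k-1}x$, $P_{k-1}u$ of phase $k$, in their order of appearance. Whenever a vector depends linearly on earlier ones, insert a new direction from the range of $P_{k-1}$ by a fixed rule. This gives orthonormal vectors $u_1,\dots,u_{2h}$, where $u_i$ is determined by the numbers $\langle u_{i'},v_k\rangle$, $i'<i$. Given these numbers, the component of $v_k$ orthogonal to $u_1,\dots,u_{i-1}$ is uniform on a sphere in the remaining subspace. By induction, $(\langle u_i,v_k\rangle)_{i\le2h}$ has the law of the first $2h$ coordinates of a uniform unit vector in dimension $n-k+1\ge n/2$.

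By Lemma~\ref{lem:sphere}, $\sum_i\langle u_i,v_k\rangle^2\le1/64$ except with probability $e^{-n/1024}\le n^{-2}$. On this event, every query point of phase $k$ satisfies
\begin{equation}\label{eq:current}
|x_k|\le\tfrac18\|P_{k-1}x\|,
\end{equation}
because $P_{k-1}x$ lies in the span of the $u_i$.

The exceptional events have total probability at most $hK^2n^{-4}+Kn^{-2}\le2/n\le1/16$. Outside them, each query point of phase $k$ satisfies
\[
\|P_Kx\|^2\ge\Big(1-\frac1{64}-\frac{K\xi^2}{16}\Big)\|P_{k-1}x\|^2\ge\frac14\|P_{k-1}x\|^2.
\]
Together with \eqref{eq:current} and $|x_j|\le\frac\xi4\|P_{k-1}x\|$ for $j>k$, this gives \eqref{eq:blind}.
\end{proof}

We now nest $H$ copies of the field. Take orthonormal families $v^1,\dots,v^H$, with fields $\bar\Phi^s$ and hidden points $z^s$. Let $\chi:\R^n\to[0,1]$ be a $C^\infty$ function with $\chi(x)=1$ for $\|x\|\le\lambda^{-2}$, $\chi(x)=0$ for $\|x\|\ge2\lambda^{-2}$, and $\|\nabla\chi\|\le2\lambda^2$. Put $\eta=\lambda^{-5}$, $F^{H+1}(x)=x$ and $x^*_{H+1}=0$. For $s=H,\dots,1$, define
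\begin{equation}\label{eq:nest}
F^s(x)=\big(1-\chi(x-z^s)\big)\bar\Phi^s(x)+\chi(x-z^s)\,\eta F^{s+1}\Big(\frac{x-z^s}\eta\Big),\qquad x_s^*=z^s+\eta x_{s+1}^*.
\end{equation}

\begin{prop}\label{prop:nest}
Each $F^s$ is $C^\infty$ and $100$-Lipschitz. Moreover, $\|x_s^*\|\le2\sqrt\lambda$, and
$\langle F^s(x),x-x_s^*\rangle\ge\|x-x_s^*\|^2/(64\lambda)$ for all $x\in\R^n$.
\end{prop}

\begin{proof}
We use downward induction on $s$. The case $s=H+1$ is clear. For $s\le H$ we have $\|x_s^*-z^s\|\le2\eta\sqrt\lambda\le\beta$, which gives the bound on $\|x_s^*\|$.

The field $F^s$ is a pointwise convex combination of two fields. The first satisfies the stability inequality wherever its weight is positive, by Proposition~\ref{prop:field}. The second satisfies it everywhere, by induction and scaling. So $F^s$ satisfies it as well.

Outside the shell $\lambda^{-2}\le\|x-z^s\|\le2\lambda^{-2}$, the Jacobian of $F^s$ is a Jacobian of $\bar\Phi^s$ or of $F^{s+1}$, and its norm is at most $100$. In the shell, the point $x'=(x-z^s)/\eta$ has norm at least $\lambda^3$. Near $x'$, the field $F^{s+1}$ therefore equals $\bar\Phi^{s+1}$, or the identity if $s=H$. So both fields have Jacobian norm at most $9$ at $x$. Proposition~\ref{prop:field} also gives $\|\bar\Phi^s(x)\|\le20\lambda^{-2}$ and $\|\eta F^{s+1}(x')\|\le25\lambda^{-2}$. Hence the Jacobian of $F^s$ has norm at most $9+2\lambda^2\cdot45\lambda^{-2}=99$.
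\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $\kappa_0=2\cdot10^7$, $\lambda=\bar\kappa/20000$ and $n=\lfloor N/2\rfloor d\ge Nd/3$. Then $\lambda\ge1000$. Also $\lambda K\ln n\le\lambda^2\ln^2(Nd)\le Nd/(4\cdot10^8)$, so \eqref{eq:dim} holds. Let $H=\lceil4t/(hK)\rceil$, and draw $v^1,\dots,v^H$ uniformly and independently.

\emph{The game.} Set
\[
F(x)=\frac L{300\lambda}F^1(\lambda x),\qquad x^*=x_1^*/\lambda.
\]
By Proposition~\ref{prop:nest}, $F$ is $(L/3)$-Lipschitz and $\|x^*\|<1$. Since $L/(19200\lambda)\ge\nu$, we have $\langle F(x),x-x^*\rangle\ge\nu\|x-x^*\|^2$ on $\R^n$. By continuity, this forces $F(x^*)=0$.

Form two teams of $\lfloor N/2\rfloor$ players, with joint actions $x,y\in\R^n$. Every member of the first team and of the second team has, respectively, the cost
\[
\langle F(y),x\rangle+\frac L6\|x-y\|^2\qquad\text{and}\qquad\langle F(x),y\rangle+\frac L6\|x-y\|^2.
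\]
If $N$ is odd, the remaining player has the cost $\frac L2\|a^N\|^2$. She interacts with nobody, has equilibrium action $0$, and satisfies all the required bounds, so we omit her. The costs are $C^\infty$, convex in each player's own action, and of at most quadratic growth. On $A$, their gradients have norm at most $\frac73L\sqrt n\le3L\sqrt{Nd}$. The pseudo-gradient
\[
M(x,y)=\Big(F(y)+\frac L3(x-y),\ F(x)+\frac L3(y-x)\Big)
\]
is $L$-Lipschitz. It vanishes at $a^*=(x^*,x^*)\in A$, so $a^*$ is a Nash equilibrium. For $a=(x,y)$,
\begin{align*}
\langle M(a),a-a^*\rangle&=\langle F(x),x-x^*\rangle+\langle F(y),y-x^*\rangle
+\frac L3\|x-y\|^2-\langle F(x)-F(y),x-y\rangle\\
&\ge\nu\|a-a^*\|^2.
\end{align*}
Thus the game has all the stated properties. The costs in a round are determined by the action and by the answers to the two queries $(\lambda x,y)$ and $(\lambda y,x)$ to $F^1$. Once its seed is fixed, the method is a deterministic strategy that queries $F^1$ twice per round.

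\emph{Time spent at each level.} For $x\in\R^n$, put $x^{(1)}=x$ and $x^{(s+1)}=(x^{(s)}-z^s)/\eta$. We say that $x$ \emph{reaches level} $s$ if $\|x^{(s)}-z^s\|\le2\lambda^{-2}$. A point that reaches level $s\ge2$ also reaches level $s-1$, because $\eta(\sqrt\lambda+1)\le\lambda^{-2}$. Let $T_s\le\infty$ be the index of the first query that reaches level $s$, and let $T_0=1$. Then $T_0\le T_1\le\dots\le T_H$. Call level $s$ \emph{fast} if $T_{s-1}<\infty$ and $T_s<T_{s-1}+hK$.

Fix $s$, and condition on all families except $v^s$. By \eqref{eq:nest}, the answers to the queries before $T_{s-1}$ do not involve $v^s$. Hence $T_{s-1}$ is fixed, and so is the query with this index if $T_{s-1}<\infty$. At a point that does not reach level $s$, we have $F^s(x^{(s)})=\bar\Phi^s(x^{(s)})$. The answer there is an affine function of $\langle\bar\Phi^s(x^{(s)}),u\rangle$, with coefficients that do not involve $v^s$. So the queries from index $T_{s-1}$ up to and including index $T_s$ agree, in the coordinates $x^{(s)}$, with those of a deterministic strategy that queries $\bar\Phi^s$. By Proposition~\ref{prop:hard}, level $s$ is fast with probability at most $1/16$.

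\emph{The error at time $t$.} By Markov's inequality, with probability at least $7/8$ fewer than $H/2$ levels are fast. In that case $T_H>hKH/2\ge2t$. The point $\lambda x(t)$ is among the first $2t$ query points, so it does not reach level $H$. Since $x_H^*=z^H$, this means that $\|\lambda x(t)-x_1^*\|>2\lambda^{-2}\eta^{H-1}$. Consequently,
\[
\|a(t)-a^*\|^2\ge\lambda^{-6}\lambda^{-10(H-1)}\ge\kappa^{-6}\exp\Big(-\frac{40\,t\ln\lambda}{hK}\Big).
\]
As $h\ge Nd/6000$ and $K\ge\frac12\lambda\ln\lambda$, the right-hand side is at least $\kappa^{-6}\exp(-C_1t/(Nd\bar\kappa))$ for an absolute constant $C_1$. For every seed, this bound holds with probability at least $7/8$ over the families. By Fubini's theorem, there is a fixed choice of the families for which it holds with probability at least $7/8$ over the seed.
\end{proof}

\section{Conclusion}\label{sec:concl}

With exact one-point feedback, independent players can learn an SVS equilibrium at a geometric rate with exponent of order $t/(Nd\kappa)$. For $N\ge2$ and $\kappa_0\le\kappa\le\sqrt{Nd}/\ln(Nd)$, no centralized method improves this order in the worst case. We have not optimized the constants. For larger $\kappa$ the two bounds differ, and the optimal exponent is not determined here. We also leave open whether the same lower bound holds within strongly monotone games, and whether the rate of Theorem~\ref{th:upper} can be combined with a no-regret guarantee against opponents who do not follow the algorithm.

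\section*{Appendix: Auxiliary Result}

\begin{lem}\label{lem:sphere}
Let $Z$ be the sum of the squares of the first $k$ coordinates of a uniform unit vector in $\R^p$, where $1\le k<p$. Then $\Pr\{Z\ge s\}\le e^{-ps/8}$ for all $s\ge3k/p$.
\end{lem}

\begin{proof}
By \cite[Lemma 2.2]{DG}, $\Pr\{Z\ge ck/p\}\le\exp\big(\frac k2(1-c+\ln c)\big)$ for every $c>1$. Take $c=ps/k\ge3$, for which $1+\ln c\le3c/4$.
\end{proof}

\end{document}
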